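# One Dichotomic Search Protocol Is Minimax Optimal, up to Constants, for Every Easy–Hard–Less-Hard Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization over $n$ objective values by calls to $m$ black-box feasibility solvers. The solvers never err, their runs are independent, and a run may be cut off at a fail-limit. Their difficulty is bounded by an arbitrary unknown profile that rises towards the optimum from both sides. For every such profile we determine, up to an absolute constant factor, the minimax expected solver time needed to come within each dyadic distance of the optimum and to prove optimality. A single protocol attains all these bounds without knowing the profile. The overhead for not knowing the right solver and restart limit is paid once, not at each of the $\log n$ bisection steps. For deterministic solvers, an unknown profile costs a constant factor in exact optimization, and a worst-case factor $\Theta(\log\log n)$ when all accuracies must be served at once.

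## 1 Introduction

A feasibility solver becomes an optimizer once we ask it, for various $x$, whether a solution of cost at most $x$ exists. Bisection minimizes the number of such trials, but trials differ enormously in price. They tend to get harder near the optimum, and refuting a bound is often harder than meeting one. Running times can also be heavy-tailed [5], so much depends on the restart limit and on the choice of solver [4].

Sellmann and Kadioglu [13] analyze a model in which positive trials cost 1, negative trials cost a known $c$, and every trial runs to completion. They obtain an asymptotically optimal skewed search. They also explain why the model falls short of practice: real costs follow a curve, the curve is unknown, and good bounds are wanted long before optimality can be proved. For that setting, with fail-limits and restarts, they offer a heuristic.

The closest guarantee we know is due to Streeter and Smith [14]. For a deterministic solver with a unimodal cost curve, their strategy is within a factor $O(\log n)$ of the cost of the decisive trials. Rintanen [11] earlier studied time-sharing between trials in planning. For a single randomized trial whose best restart strategy takes expected time $\lambda$, Luby, Sinclair and Zuckerman [10] show that $\Theta(\lambda\log\lambda)$ is necessary and sufficient when the distribution is unknown (see also [1]). Running their strategy on $m$ solvers inside a bisection gives $O(m\lambda\log\lambda\cdot\log n)$, where $\lambda$ now refers to the hardest trial.

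What makes it difficult to do better is that a timeout is ambiguous. The bound may be infeasible, the limit too small, the solver unsuitable, or the run unlucky. Moreover, a search with too small a limit converges to the edge of the region it can afford, and this looks just like convergence to the optimum.

In this paper we resolve the problem up to constant factors. Let $p_k$ and $q_k$ bound the cost of positive and negative trials at distance at least $2^k$ from the optimum, using one solver and one restart limit for each $k$ and each side. Let $\lambda=\max(p_0,q_0)$. We show that the minimax expected time to find and prove the optimum is

$$\Theta\Big(\sum_k \min(p_k,q_k)\;+\;m\lambda\log 2\lambda\Big).$$

Thus each bit of the optimum is bought on the cheaper side, at the price of the best solver and limit for that bit, and the portfolio and restart overhead occurs once. The upper bound is attained by one protocol that knows only $n$ and $m$. The lower bound holds for each profile separately, even against protocols designed for that profile. The same protocol is optimal in this sense at every intermediate accuracy.

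Some neighbouring models behave differently. Leng and Kempe [9] treat known costs that grow with the distance from the target. Helmert et al. [6] combine budgets with exponential search when cost increases with the bound. Yan, Chaudhuri and Javidi [15] adapt, up to logarithmic factors, to a labeler who abstains more often near a threshold. Their queries have unit cost and involve no choice of solver or limit.

## 2 Dichotomic Search under an Unknown Profile

Logarithms are binary, $n=2^L$ with $L\ge1$, and all hidden constants are absolute unless stated otherwise.

**Definition 1.** *An* instance *has an optimum $y\in\{1,\dots,n\}$ and $m$ solvers. A point $x\in\{1,\dots,n-1\}$ is* positive *if $x\ge y$ and* negative *otherwise. A* trial *runs a solver $i$ at a point $x$ with a fail-limit $t\geq 1$. The running time $\tau(i,x)\in[1,\infty]$ is drawn afresh from an unknown distribution depending on $i$ and $x$. The trial costs $\min(\tau,t)$. If $\tau\le t$, it is* answered *and reveals $\tau$ and the sign of $x$. Otherwise it times out. A* protocol *chooses trials adaptively, possibly at random. Its time is the total cost of its trials.*

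The values $0$ and $n$ count as answered from the start. The *distance* of $x$ is $d(x)=x-y+1$ for $x\ge y$, and $d(x)=y-x$ for $x<y$.

For $0\le\kappa<L$, let $T_\kappa$ be the time until some $x\ge y$ with $d(x)<2^{\kappa+1}$ has been answered. Thus $T_0$ is the time to find an optimal solution. The instance is *solved* when both $y$ and $y-1$ have been answered. The reflection $x\mapsto n-x$, $y\mapsto n+1-y$ exchanges the two sides, so every statement about upper bounds on $y$ has a mirror image for lower bounds.

**Definition 2.** *A* profile *is a pair of nonincreasing sequences $p_0,\dots,p_{L-1}$ and $q_0,\dots,q_{L-1}$ in $[1,\infty]$. An instance* obeys *it if, whenever $p_k<\infty$, there are a solver $i$ and a limit $t\in[1,p_k]$ with*

$$\Pr[\tau(i,x)\le t]\ \ge\ t/p_k\qquad\text{for all positive points } x \text{ with } d(x)\ge 2^k,$$

*and likewise for $q_k$ and negative points. We write*

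$$\mu_k=\min(p_k,q_k),\qquad \Lambda_\kappa=\sum_{k=\kappa}^{L-1}\mu_k .$$

In words, restarting solver $i$ every $t$ steps answers any of these points in expected time at most $p_k$. The solver and the limit may change with $k$ and with the side. Infinite values accommodate solvers that cannot prove infeasibility.

Every instance obeys some profile, since a profile is only an envelope. If each solver gets stochastically faster with distance, the least admissible $p_k$ is determined by the single point at distance $2^k$. It is then, up to a constant, the optimal restart time of the best solver at that point [1, 10].

**Theorem 1.** *There is a deterministic protocol, given only $n$ and $m$, such that for every instance, every profile it obeys, and every $\kappa$,*

$$\mathbb E\,T_\kappa=O\big(\Lambda_\kappa+m\,p_\kappa\log 2p_\kappa\big).$$

*The mirror statement holds for the same protocol.*

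The protocol maintains answered bounds $l<y\le u$ and runs phases $J=0,1,2,\dots$. Phase $J$ has *levels* $j=0,\dots,J$. Each level offers at most $K$ *options*, which are procedures that can be called at a point. We need two properties.

* **(P1)** A call to an option of level $j$ takes time at most $4\cdot2^j$.
* **(P2)** If $p_k\le2^j$, some option of level $j$ has probability at least $4/5$ of answering whenever it is called at a positive point of distance at least $2^k$. The same holds for $q_k$ and negative points.

For Theorem 1 we take $K=m(J+1)$. For $0\le s\le j$, option $(i,s)$ runs solver $i$ with limit $2^s$, up to $4\cdot2^{j-s}$ times. Then (P1) is clear. For (P2), take $i$ and $t$ from Definition 2 and put $s=\lceil\log t\rceil\le j$. Each run is answered with probability at least $2^{s-1-j}$, so all runs fail with probability at most $e^{-2}<1/5$.

### 2.1 Searching at One Level

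We first search a finite grid with $K$ unreliable options, at a cost additive in $K$. Without noise, this is essentially the problem of finding the least of $K$ numbers by threshold queries, for which Gao et al. [3] gave an additive bound. Rivest et al. [12] related that problem to search with lies, and weighted medians are a standard tool in noisy search [7, 8]. Our addition is a rule for choosing options: each success forgives one failure.

> **Algorithm 1: Upper sweep.** The input is a grid $l=x_0<\dots<x_N=u$, at most $K$ options, and an integer $b\ge1$.
>
> 1. Set $v\leftarrow N$. Give each index in $\{1,\dots,N-1\}$ weight 1.
> 2. Repeat $\lceil6(\log N+Kb)\rceil$ times, stopping early if $v=1$:
>    * (a) Choose $z$ such that $\{1,\dots,z\}$ and $\{z,\dots,v-1\}$ each carry at least half the weight of $\{1,\dots,v-1\}$.
>    * (b) Let $H_o$ be the number of hits of option $o$ in this sweep. Its *mark* is the $(b+H_o)$-th largest index at which it has missed, counted with multiplicity, or 0 if it has fewer misses. Call an option of least mark at $x_z$.
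>    * (c) A positive answer is a *hit*: set $v\leftarrow z$. Anything else is a *miss*: halve the weights of $1,\dots,z$.
> 3. Return the new bound $u'=x_v$ and the *fence* $f=x_{v-1}$.

A *lower sweep* is the mirror image and updates $l$.

**Lemma 1.** *Let $\xi\ge y$. Suppose some option hits with probability at least $4/5$ whenever it is called at a grid point in $[\xi,u)$. Then $\Pr[f\ge\xi]\le4^{-b}$.*

*Proof.* Let $z^*$ be the least index below $N$ with $x_{z^*}\ge\xi$. If there is none, the claim is trivial. Call a miss *misleading* if its index is at least $z^*$. The mark of $o$ is below $z^*$ exactly when $o$ has fewer than $b+H_o$ misleading misses.

For the option in the hypothesis, let $X$ be its number of misleading misses minus its number of hits. Since $\frac15\cdot4+\frac45\cdot\frac14=1$, the process $4^X$ is a nonnegative supermartingale. Hence $X$ ever reaches $b$ with probability at most $4^{-b}$.

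Assume it does not. Then this option's mark stays below $z^*$, and so every option has its mark below $z^*$ whenever it is chosen. Each option $o$ therefore incurs at most $b+H_o$ misleading misses.

Suppose that $f\ge\xi$, so that $v>z^*$ at the end and the loop did not stop early. Let there be $H$ hits and $F$ misses in total. The final weight of $z^*$ is at least $2^{-Kb-H}$, and also at least $2^{-F}$. A hit multiplies the weight of $\{1,\dots,v-1\}$ by at most $1/2$, and a miss multiplies it by at most $3/4$. Thus

$$2^{-Kb-H}\le N2^{-H}(3/4)^F\qquad\text{and}\qquad 2^{-F}\le N2^{-H}.$$

The first inequality gives $F<\frac52(\log N+Kb)$, and the second gives $H\le\log N+F$. So $H+F<6(\log N+Kb)$, contradicting the length of the loop. ∎

Our grids are fine near both current bounds, in the spirit of unbounded search [2]. Fix an *anchor* $\alpha\in\{0,\dots,L\}$. The grid of *precision* $r\ge10$ consists of all points of $[l,u]$ of the form

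$$l+w2^a\quad\text{or}\quad u-w2^a,\qquad 0\le w\le2^r,\quad a\ge0,\quad |a-\alpha|\le2^r,$$

with $w$ and $a$ integers. It has at most $2(2^r+1)(2^{r+1}+1)\le2^{3r}$ points. A number $D\ge1$ is *covered* if the exponent

$$a(D)=\max(0,\lceil\log D\rceil+1-r)$$

satisfies $|a(D)-\alpha|\le2^r$.

**Lemma 2.** *Let $D$ be covered. Suppose that $d(u)\le D$, or that $d(l)\le D$ and $f<y-1+D$. Then $u'-f\le\max(1,2^{2-r}D)$.*

*Proof.* Put $a=a(D)$. Then $2^a\le\max(1,2^{2-r}D)$ and $2^{a+r}\ge2D$. Recall that $f$ and $u'$ are adjacent grid points.

In the first case, $u-2D<y\le u'$. So the progression $u-w2^a$ has a term in $[u'-2^a,u')$. This term is a grid point or lies below $l$, and in either case it is at most $f$.

In the second case, $l\le f<l+2D$. So the progression $l+w2^a$ has a term in $(f,f+2^a]$. This term is a grid point or exceeds $u$, and in either case it is at least $u'$. ∎

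The second case lets the upper side take over progress made by the lower side.

### 2.2 Choosing the Level

Sharing time equally among the levels would lose an unbounded factor. We give every level a small share, and we give a constant share to the cheapest level that has not been shown to be inadequate. A level is shown to be inadequate when the upper bound reaches one of its fences.

In phase $J$, let $B=10K2^J$. For level $j$, put $h=J-j$ and

$$b_j=10(h+1),\qquad r_j=Kb_j,\qquad R_j=2^jr_j=B\,\frac{h+1}{2^h},\qquad \Pi_j=(h+1)^2R_j.$$

Note that $R_j$ is nondecreasing in $j$. A *sweep of level $j$* uses the options of that level, the parameter $b_j$, and the current grid of precision $r_j$. It makes at most $24r_j$ calls, so it takes time at most $96R_j$.

On the upper side, a level is *overtaken* if one of its upper sweeps in this phase has returned a fence that is at least the current $u$. The *lead level* is 0 if no level is overtaken. Otherwise it is one more than the highest overtaken level, capped at $J$. The lower side has its own lead level, defined symmetrically.

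> **Algorithm 2: Phase $J$.** Keep $l$ and $u$, and forget all fences. For each *tick* $t=1,\dots,2200B$, do the following on the upper side and then on the lower side.
>
> 1. For every $j$ such that $\Pi_j$ divides $t$, perform a *routine sweep* of level $j$.
> 2. If tick $t$ is not occupied on this side, perform a *lead sweep* at the lead level $i$. It *occupies* ticks $t,\dots,t+R_i-1$ on this side.

Ticks only fix the order of the sweeps, which run one after another. On each side, the values $R_i$ of the lead sweeps sum to at most $2201B$. Those of the routine sweeps sum to at most $2200B\sum_h(h+1)^{-2}$. Hence **a phase takes time $O(B)$**.

An upper sweep of level $j$ is *valid* if $f<y-1+2^k$ for every $k$ with $p_k\le2^j$. Validity of lower sweeps is symmetric. Apply (P2) and Lemma 1 to the least such $k$. Given the past, a sweep is then invalid with probability at most $4^{-b_j}$. Each side performs at most $4400B/R_j+1\le4401\cdot2^h$ sweeps of level $j$. Therefore

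$$\Pr[\text{some sweep of the phase is invalid}]\le\sum_{h\ge0}8802\cdot2^h\,4^{-10(h+1)}<\tfrac18. \tag{1}$$

The next lemma is the main step. It says that the protocol advances at the speed of any adequate level, apart from a delay that can be summed over all levels.

**Lemma 3.** *Assume all sweeps of the phase are valid. Let $j\le J$, $k\le k'$ and $p_k\le2^j$. Suppose every $D\in[2^{k+1},2^{k'+1}]$ is covered at precisions $r_0,\dots,r_j$. If $\min(d(l),d(u))\le2^{k'+1}$ after tick $t\ge0$, then $d(u)<2^{k+1}$ after*

$$2^{j+1}(k'-k)+6\sum_{i\le j}\Pi_i \tag{2}$$

*further ticks, provided the phase lasts that long.*

*Proof.* Suppose that $d(u)\ge2^{k+1}$ throughout these ticks. We consider upper sweeps only. By validity, every fence of a level at least $j$ lies below $y-1+2^k<u$. So the lead level is at most $j$ until these ticks end.

A routine sweep of level $j$ occurs at some tick $t_0\in(t,t+\Pi_j]$. Validity and Lemma 2 with $D=2^{k'+1}$ show that it ends with

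$$d(u')=(f-y+1)+(u'-f)\le2^k+D/2\le D.$$

From then on, $d(u)\in[2^{k+1},2^{k'+1}]$. Consider the later sweeps of levels at most $j$. Say that such a sweep *stalls* if $f-y+1\ge d(u')/2$. By validity, no sweep of level $j$ stalls.

*Sweeps that do not stall.* Such a sweep, of level $i$, has $u'-f>d(u')/2\ge1$. Lemma 2 with $D=d(u)$ gives

$$d(u')<2^{3-r_i}d(u)\le2^{-r_i/2}d(u). \tag{3}$$

The precisions of these sweeps therefore sum to at most $2(k'-k)$. Since $R_i\le2^jr_i$, the lead sweeps among them occupy at most $2^{j+1}(k'-k)$ ticks.

*Sweeps that stall.* Say that $u$ is in *shell* $s$ if $2^s\le d(u)<2^{s+1}$. By (3), a sweep of level at most $j$ that starts and ends in the same shell must stall. For each shell $s$ in which some stalling lead sweep ends, let $i(s)<j$ be the highest level of any stalling sweep, lead or routine, that ends in $s$.

Let $t'$ and $t''$ be the ticks of the first and last stalling lead sweeps that end in $s$. A routine sweep of level $i(s)+1$ at a tick in $(t',t'']$ would start and end in $s$. It would stall, contrary to the definition of $i(s)$. Hence $t''-t'<\Pi_{i(s)+1}$. The stalling lead sweeps that end in $s$ thus occupy at most $\Pi_{i(s)+1}+R_{i(s)}$ ticks.

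We claim that each level $i$ equals $i(s)$ for at most three shells. Let $s$ be the largest such shell. Level $i$ then has a fence with $f-y+1\ge2^{s-1}$. It is overtaken as soon as $u$ first visits a shell $s_1\le s-2$. Every lead sweep ending in a shell below $s_1$ starts after this moment, so its level exceeds $i$. Only $s$, $s-1$ and $s_1$ remain, which proves the claim.

*Total.* Every tick from $t_0$ on is occupied by a lead sweep, and at most one of these sweeps began before $t_0$. The number of ticks after $t$ is therefore less than

$$\Pi_j+R_j+2^{j+1}(k'-k)+3\sum_{i<j}(\Pi_{i+1}+R_i).$$

Since $R_i\le\Pi_i$, this is at most (2), a contradiction. ∎

We now apply Lemma 3 level by level, each time on whichever side is cheaper.

**Lemma 4.** *Assume all sweeps of the phase are valid, $2^J\ge p_\kappa$ and $B\ge\Lambda_\kappa$. Assume also one of the following:*

1. *$\alpha=L$ and $K>J$;*
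2. *$\alpha=\kappa$;*
3. *$K\ge\log L$.*

*Then the phase ends with $d(u)<2^{\kappa+1}$.*

*Proof.* Let $k_j$ be the least $k\in\{\kappa,\dots,L-1\}$ with $\mu_k\le2^j$, or $L$ if there is none. Put $k_{-1}=L$. Then $k_J=\kappa$, and

$$\mu_k>2^{j-1}\qquad\text{for }\kappa\le k<k_{j-1}. \tag{4}$$

Initially, $\min(d(l),d(u))\le2^{L+1}$. For $j=0,\dots,J$ in turn, if $k_j<k_{j-1}$, apply Lemma 3 or its mirror image with $k=k_j$ and $k'=k_{j-1}$, on the side that attains $\mu_{k_j}$. After step $j$ we have $\min(d(l),d(u))\le2^{k_j+1}$. A last application, on the upper side with $j=J$ and $k=k'=\kappa$, gives the claim. It remains to check that there are enough ticks and that the distances are covered.

By (4), the first terms of (2) sum to at most $4\Lambda_\kappa\le4B$. The second terms sum to at most

$$6B\sum_{h\ge0}(h+2)(h+1)^32^{-h}=2112B.$$

So $2200B$ ticks suffice.

In an application at level $j$, every relevant precision satisfies $r\ge r_j\ge10K$. Every relevant exponent $a=a(D)$ satisfies $\kappa-r\le a\le k'\le L$.

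In case 1, we have $L-\kappa\le\Lambda_\kappa\le B$, and so

$$|a-L|\le B+r\le r(2^J+1)\le r2^{r/10}\le2^r.$$

In case 2, either $k'=\kappa$, or (4) gives $k'-\kappa\le2B/2^j=20K2^{J-j}\le2^{r_j}$. Hence $|a-\kappa|\le2^r$.

In case 3, $|a-\alpha|\le L\le2^r$. ∎

*Proof of Theorem 1.* Run the phases with $\alpha=L$ and $K=m(J+1)$, stopping if $u=l+1$. Phase $J$ takes time $O(B_J)$, where $B_J=10m(J+1)2^J$ and $2\le B_{J+1}/B_J\le4$.

Let $J_0$ be least with $2^{J_0}\ge p_\kappa$ and $B_{J_0}\ge\Lambda_\kappa$. Then $B_{J_0}=O(\Lambda_\kappa+mp_\kappa\log2p_\kappa)$. By (1) and Lemma 4, each phase from $J_0$ on reaches the goal with probability at least $7/8$, whatever happened before. Hence

$$\mathbb E\,T_\kappa=O\Big(\sum_{J\le J_0}B_J+B_{J_0}\sum_{i\ge1}8^{-i}4^i\Big)=O(B_{J_0}).$$

The argument does not use the order of the two sides within a tick, so the mirror statement follows as well. ∎

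### 2.3 Optimality

A protocol that is told the profile could choose its trial points and limits accordingly. We show that this gains only a constant factor.

**Theorem 2.** *Fix $n$, $m$, a profile, and $\kappa$ with $p_\kappa<\infty$. For every protocol, even a randomized one that is given the profile and $\kappa$, some instance obeying the profile has*

$$\mathbb E\,T_\kappa=\Omega\big(\Lambda_\kappa+mp_\kappa\log2p_\kappa\big).$$

*Proof.* We give two distributions on instances. By averaging, we may fix the protocol's coins.

*The sum.* Choose $z=y-1$ uniformly from $\{0,\dots,n-1\}$. Let $I_h$ be the aligned block of $2^h$ integers that contains $z$, and let $h(x)$ be the least $h$ with $x\in I_h$. Let every solver take time exactly $\mu_{h(x)}$ at $x$, where $\mu_L=1$. Since $d(x)\le2^{h(x)}$, the instance obeys the profile.

Fix $h$ with $\kappa+3\le h<L$, and condition on $I_h$. Call a trial *critical* if its point lies in $I_h$ and its limit is at least $\mu_h$. Before the first critical trial, all trials inside $I_h$ time out, and the outcomes of all other trials are determined by $I_h$. So the existence of a first critical trial, and its point $x$, do not depend on the position of $z$ within $I_h$.

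With probability at least $3/4$, $z$ is not among the top $2^{\kappa+1}$ elements of $I_h$. The goal then requires an answer inside $I_h$. So if there is no critical trial, $\mathbb E\,T_\kappa=\infty$. Otherwise, with probability $1/2$, the points $x$ and $z$ lie in different halves of $I_h$, which means $h(x)=h$.

With probability at least $1/4$, the protocol thus pays $\mu_h$ by time $T_\kappa$ for a trial with $h(x)=h$. These trials are distinct for distinct $h$. Hence $\mathbb E\,T_\kappa\ge\Lambda_{\kappa+3}/4$, where an empty sum is 0.

*The overhead.* This part adapts the lower bound of [10]. Put $y=1$, $p=p_\kappa$ and $S=\lfloor\log p\rfloor+1$. Choose a solver $i^*$ and $s\in\{0,\dots,S-1\}$ uniformly. Every solver answers the points $x\ge2^{\kappa+1}$ in time 1. At the remaining *near* points, solver $i^*$ finishes at time $2^s$ with probability $2^s/p$, and no other run ever finishes. The instance obeys the profile, and the goal requires an answer at a near point.

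Follow the execution in which all near trials time out, and truncate it at time $\theta=mSp/4$. A near trial that lasts for time $t$ in this execution would be answered within that time with probability

$$\frac1{mS}\sum_{0\le s<S,\ 2^s\le t}\frac{2^s}{p}\ \le\ \frac{2t}{mSp}. \tag{5}$$

The union bound gives $\Pr[T_\kappa\le\theta]\le1/2$, so $\mathbb E\,T_\kappa\ge mSp/8$.

Since $\Lambda_\kappa\le\Lambda_{\kappa+3}+3p_\kappa$ and $2S\ge\log2p$, the larger of the two bounds proves the theorem. ∎

Taking $\kappa=0$ on both sides gives the formula from the introduction.

**Corollary 1.** *For every profile with $\lambda=\max(p_0,q_0)<\infty$, the minimax expected time to solve the instances obeying it is $\Theta(\Lambda_0+m\lambda\log2\lambda)$. One protocol attains this for all profiles.*

Definition 2 asks that a solver and limit which work at distance $2^k$ also work farther out. Without such a condition, the overhead cannot be additive.

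**Theorem 3.** *Suppose the solver and the limit in Definition 2 may depend on $x$. Then for every profile, every $\kappa$ with $p_\kappa<\infty$, and every protocol, some instance obeying the profile in this weaker sense has*

$$\mathbb E\,T_\kappa=\Omega\Big(m\sum_{k=\kappa+3}^{L-1}\mu_k\log2\mu_k\Big).$$

*Proof.* Choose $z$ as above. For each $h$ with $\mu_h<\infty$, independently choose a uniform solver $i_h$ and a uniform $s_h\in\{0,\dots,S_h-1\}$, where $S_h=\lfloor\log\mu_h\rfloor+1$. At points with $h(x)=h$, solver $i_h$ finishes at time $2^{s_h}$ with probability $2^{s_h}/\mu_h$. No other run finishes.

Fix $h$ with $\kappa+3\le h<L$. Condition on the coins, on $I_h$, and on all randomness belonging to points outside $I_h$. Follow the execution in which all trials inside $I_h$ time out, until it has spent time $\theta=mS_h\mu_h/16$ there.

By (5), the real execution departs from this one with probability at most $1/8$. With probability at least $3/4$, the goal needs an answer inside $I_h$. So if time $\theta$ is never spent there, $\mathbb E\,T_\kappa=\infty$. Otherwise one half of $I_h$ receives time at least $\theta/2$, and $z$ lies in the other half with probability $1/2$.

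With probability at least $\frac12-\frac18-\frac14=\frac18$, the protocol therefore spends at least $\theta/2$ on points with $h(x)=h$ by time $T_\kappa$. Summing over $h$ proves the claim. ∎

## 3 Deterministic Solvers

When running times are not random, obeying a profile simply means that, for each $k$ and each side, some solver finishes within $p_k$ or $q_k$ at all the points concerned. The restart overhead disappears. This exposes a smaller effect: it matters whether the desired accuracy is known in advance.

**Theorem 4.** *Consider instances with deterministic running times.*

1. *A protocol given $n$, $m$ and $\kappa$, but not the profile, achieves $T_\kappa=O(\Lambda_\kappa+mp_\kappa)$. This is minimax optimal up to a constant for every profile with $p_\kappa<\infty$. In particular, one protocol solves instances in the optimal time $\Theta(\Lambda_0+m\lambda)$.*
2. *A protocol given only $n$ and $m$ achieves $T_\kappa=O(\Lambda_\kappa+(m+\log\log n)p_\kappa)$ for all $\kappa$ simultaneously.*
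3. *For $m=1$ and large $n$, every protocol given only $n$, even a randomized one, has $\mathbb E\,T_\kappa=\Omega((\Lambda_\kappa+p_\kappa)\log\log n)$ for some $\kappa$, some profile, and some instance obeying it.*

*Proof.* Let the options of level $j$ be the $m$ solvers with limit $2^j$. The option in (P2) then never fails, so the proof of Lemma 1 shows that every sweep is valid.

For part 1, use $K=m$ and $\alpha=\kappa$. For part 2, use $K=m+\lceil\log L\rceil$ and $\alpha=0$. By Lemma 4, the goal is reached by the end of the first phase with $2^J\ge p_\kappa$ and $10K2^J\ge\Lambda_\kappa$. The time until then is $O(\Lambda_\kappa+Kp_\kappa)$. The mirror statements hold for the same protocols.

For the lower bound in part 1, note that the first construction in the proof of Theorem 2 is already deterministic. In the second, let $i^*$ take time exactly $p$ at near points. The bound (5) becomes $t/(mp)$, and $\theta=mp/2$ gives $\mathbb E\,T_\kappa\ge mp/4$.

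For part 3, let every run take time $L$. Choose $\kappa$ uniformly from $\{0,\dots,L-2\}$ and put $y=n+1-2^{\kappa+2}$. No positive point has distance $2^{\kappa+2}$ or more. So the instance obeys the profile with $q_k=L$ for all $k$, with $p_k=L$ for $k\le\kappa+1$, and with $p_k=1$ otherwise. Thus $\Lambda_\kappa+p_\kappa\le4L$.

The goal requires an answer at a point with $2^{\kappa+1}<n-x<2^{\kappa+2}$. These ranges are disjoint for different $\kappa$. A trial with limit below $L$ reveals nothing. Any other trial costs $L$ and has two possible outcomes.

With the coins fixed, the first $w$ answered trials therefore use fewer than $2^w$ points over all instances together. Take $w=\lfloor\log((L-1)/2)\rfloor$. At least half the instances need more than $w$ answered trials, so $\mathbb E\,T_\kappa\ge wL/2=\Omega(L\log L)$. ∎

For one deterministic solver whose cost curve peaks at the optimum, the guarantee of Streeter and Smith is $O(\lambda\log n)$. Since $\Lambda_0\le\lambda\log n$, our bound for solving such instances is never weaker. The next section shows that it can be stronger by the whole factor $\log n$.

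## 4 Examples

The table gives the optimal time to solve an instance for four profiles. The earlier guarantee is that of [14] in the first three rows, where there is one deterministic solver. In the last row it is that of bisection with the restarts of [10].

| Profile | Earlier guarantee | Optimal time |
|---|---|---|
| $p_k=1$, $q_k=c$ | $O(c\log n)$ | $\Theta(c+\log n)$ |
| $p_k=\max(1,\lambda2^{-k})$, $q_k=\lambda$ | $O(\lambda\log n)$ | $\Theta(\lambda+\log n)$ |
| $p_k=\sqrt L$; $q_k=L$ for $k<\sqrt L$, else $1$ | $O(L^2)$ | $\Theta(L)$ |
| $p_k=q_k=\lambda\ge2$, $m$ randomized solvers | $O(m\lambda\log\lambda\log n)$ | $\Theta(\lambda\log n+m\lambda\log\lambda)$ |

The first row is the cost model of [13]. It does not contradict the optimality of skewed search, which concerns trials that run to completion. With fail-limits and known costs, the bound in this row is easy to reach. Here it is reached without knowing that the costs have this form.

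In the second row, every refutation may be as hard as the final proof of optimality. Still, for $\lambda\ge\log n$, the entire optimization takes only a constant times the bound $\lambda$ on that one proof.

The third row shows why the two sides must cooperate. Both $\sum_kp_k$ and $\sum_kq_k$ are of order $L^{3/2}$, while $\Lambda_0=O(L)$.

In the last row, the restart overhead and a portfolio of up to $\log n/\log\lambda$ solvers together cost only a constant factor.

## 5 Conclusions

We determined, up to an absolute constant, the minimax cost of dichotomic search with fail-limits for every profile that rises towards the optimum. One protocol attains it without knowing the profile, the right solver, the restart limit, or the desired accuracy. For deterministic solvers, we also determined the worst-case price of serving all accuracies at once.

The guarantees count solver time only and are relative to monotone envelopes of the costs. Our constants are large and have not been optimized, and we report no experiments. Sharp constants remain open, as do bounds that discount isolated hard trials far from the optimum.
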